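# Asymptotically efficient kernel estimates on a fixed Hölder class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a regression function at a point over a fixed Hölder ball, with the quadratic risk maximized over a family of noise laws. For every smoothness β and dimension d, we find the sharp minimax constant among all estimates and show that a kernel estimate attains it. The noise may be a bounded martingale difference, conditionally Gaussian with bounded volatility, or Gaussian and triplewise independent. For sub-Gaussian noise vectors the kernel estimate is efficient if and only if β ≤ d/2. The martingale and sub-Gaussian results have exact finite-sample versions for convex classes. For independent Gaussian noise we prove a convolution theorem, which gives the sharp constant for regular estimates under absolute loss.

**Key words:** asymptotic efficiency, kernel estimates, martingale noise, minimax, nonparametric regression, sub-Gaussian noise.

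**AMS Subject Classification:** primary 62G08; secondary 62G20, 62C20.

## 1 Introduction

Sharp minimax constants in nonparametric regression are known for the integrated risk on Sobolev balls (Nussbaum, 1985) and for the uniform norm on Hölder balls (Korostelev, 1993). At a single point the exact theory concerns linear estimates; see Sacks and Ylvisaker (1978), Ibragimov and Khasminskii (1985), Donoho and Liu (1991) and Donoho (1994). Under Gaussian noise the best linear estimate is within a factor 1.25 of the minimax quadratic risk, but it can be improved (Sacks and Strawderman, 1982). Young (2026) obtains the exact constant in a limit where the dimension tends to infinity.

Galtchouk and Pergamenshchikov (2004) sought a sharp pointwise constant and an efficient kernel estimate, including the case where the risk is maximized over unknown noise laws. They observed that the Hájek–Le Cam argument needs the Hölder constant to tend to infinity. They therefore replaced the Hölder ball by neighbourhoods, depending on the sample size, in which the bias is negligible.

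Here the Hölder ball is kept fixed, so the bias contributes to the constant. We show that efficiency of the best kernel estimate among all estimates is decided by the family of noise laws.

| Noise | Kernel estimate efficient? |
|---|---|
| bounded martingale differences | for all β |
| conditionally Gaussian, bounded volatility | for all β |
| N(0,σ²), any three variables independent | for all β |
| sub-Gaussian vector | if and only if β ≤ d/2 |
| i.i.d., bounded moment of order 2+ε | never |

In the efficient cases we obtain the sharp constant. Two of the results are exact for every sample size, on convex classes. Under martingale noise the best affine estimate is minimax among all estimates. Under sub-Gaussian noise, for a bounded target, it is minimax if and only if its variance does not exceed its maximal squared bias. The first statement is a Gauss–Markov theorem in which competitors need be neither linear nor unbiased; compare Hansen (2022), where unbiasedness is retained.

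The reduction to a hardest pair of functions is that of Donoho and Liu. Given this pair, we construct a noise for which the posterior mean under the two-point prior is linear in the data. This removes the need for an unbounded prior. If only two moments of the noise are constrained, a two-point noise law suffices, in the spirit of Hodges and Lehmann (1950). The work lies in achieving linearity inside the much smaller families above, and in finding where it becomes impossible.

Two constants are not determined here: the unrestricted minimax constant for i.i.d. noise, and the one for sub-Gaussian noise with β > d/2. We prove that both minimax risks lie strictly below the linear one. For independent Gaussian noise and absolute loss, the setting of Galtchouk and Pergamenshchikov, we find the sharp constant among regular estimates.

Section 2 states the problem. Sections 3 and 4 give the lower and upper bounds. Section 5 treats sub-Gaussian noise and Section 6 independent noise. Auxiliary lemmas are in the Appendix.

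## 2 Statement of the problem

We observe
$$y_k=S(x_k)+\xi_k,\qquad 1\le k\le n, \tag{2.1}$$
where the $x_k$ enumerate, in any order, the regular grid of mesh $n^{-1/d}$ in $[0,1]^d$. We estimate $S(z_0)$ for a fixed $z_0\in(0,1)^d$.

Write $\beta=\ell+\alpha$ with $\ell\ge0$ an integer and $0<\alpha\le1$. For functions on $\mathbf R^d$ put
$$|S|_\beta=\sup_{x\ne x'}\frac{|\nabla^\ell S(x)-\nabla^\ell S(x')|}{|x-x'|^\alpha},\qquad \mathcal H=\{S:|S|_\beta\le L\},$$
with Euclidean norms. The positive numbers $\beta,L,\sigma$ are fixed. Set
$$r=\frac{2\beta}{2\beta+d},\qquad h=\Big(\frac{\sigma^2}{L^2n}\Big)^{1/(2\beta+d)},\qquad \varphi_n=\frac1{Lh^\beta},\qquad \tau_*^2=\frac{2\beta}d .$$
For a family $\mathcal P$ of laws of $\xi=(\xi_1,\dots,\xi_n)$, the risk of an estimate $\tilde S$ is
$$\mathcal R_n(\tilde S,\mathcal P)=\sup_{P\in\mathcal P}\ \sup_{S\in\mathcal H}\ \varphi_n^2\,\mathbf E_{S,P}\big(\tilde S-S(z_0)\big)^2 .$$
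We use five families.

- $\mathcal P_{\rm mart}(M)$: martingale differences with $\mathbf E\xi_k^2=\sigma^2$ and $|\xi_k|\le M\sigma$.
- $\mathcal P_{\rm vol}(M)$: $\xi_k=\sigma_kZ_k$, where the $Z_k$ are i.i.d. $\mathcal N(0,1)$, $\sigma_k$ is a function of $Z_1,\dots,Z_{k-1}$, $0<\sigma_k\le M\sigma$ and $\mathbf E\sigma_k^2=\sigma^2$.
- $\mathcal P_3$: each $\xi_k$ is $\mathcal N(0,\sigma^2)$, and any three are independent.
- $\mathcal P_{\rm sub}$: $\mathbf Ee^{u\cdot\xi}\le e^{\sigma^2|u|^2/2}$ for all $u\in\mathbf R^n$.
- $\mathcal P_{\rm iid}$: i.i.d. centred variables with variance $\sigma^2$ and a fixed bound on a moment of order $2+\epsilon$.

All are contained in the family $\mathcal P_0$ of centred laws with covariance matrix at most $\sigma^2I$.

The constant is expressed through an optimal recovery problem, as in Donoho and Low (1992). Let
$$A=\sup\{g(0):|g|_\beta\le1,\ \|g\|_2\le1\}.$$
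The dilations $\lambda^\beta g(\cdot/\lambda)$ show that under $\|g\|_2\le t$ the supremum is $\omega(t)=At^r$. Define
$$\kappa=\sup_{|g|_\beta\le1}\frac{g(0)^2}{1+\|g\|_2^2}=\max_{t>0}\frac{\omega(t)^2}{1+t^2}=A^2r^r(1-r)^{1-r}. \tag{2.2}$$
The maximum is attained only at $t=\tau_*$.

For the discrete version, put $u_k=(x_k-z_0)/h$, $N=nh^d$ and $\|g\|_{(n)}^2=N^{-1}\sum_k g(u_k)^2$. Let $g_n$ maximize
$$J_n(g)=\frac{g(0)^2}{1+\|g\|_{(n)}^2}$$
over $|g|_\beta\le1$, with $g_n(0)>0$. Set $S_n^*(x)=Lh^\beta g_n((x-z_0)/h)\in\mathcal H$ and $\tau_n^2=\sigma^{-2}\sum_kS_n^*(x_k)^2=\|g_n\|_{(n)}^2$. By Lemma 7.1, $g_n$ exists for large $n$, converges to the maximizer in (2.2), and
$$\tau_n\to\tau_*,\qquad \max_k|S_n^*(x_k)|\to0,\qquad \frac{\varphi_n^2S_n^*(z_0)^2}{1+\tau_n^2}\to\kappa. \tag{2.3}$$
The kernel estimate is
$$\hat S_n=\frac{\sum_k g_n(u_k)\,y_k}{\sum_k g_n(u_k)}. \tag{2.4}$$

**Remark 2.1.** If $\beta\le1$, then $g(0)=a>0$ forces $|g(u)|\ge(a-|u|^\beta)_+$. Hence (2.4) is the Nadaraya–Watson estimate with kernel $(1-|u|^\beta)_+$. With $v_d$ the volume of the unit ball,
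$$\kappa=\frac d{2\beta+d}\left(\frac{(\beta+d)(2\beta+d)}{\beta\,d\,v_d}\right)^{r}.$$
For $\beta=d=1$ this equals $3^{-1/3}$.

## 3 Lower bound

For two functions $S_+,S_-$ put
$$\theta=\frac{S_+(z_0)-S_-(z_0)}2,\qquad f_k=\frac{S_+(x_k)-S_-(x_k)}2,\qquad \tau=\frac{|f|}\sigma. \tag{3.1}$$
Choose between them by a fair sign $D$ and subtract their midpoint. Then $y=Df+\xi$, and the target is $D\theta$. Suppose both conditional laws of $\xi$ given $D$ belong to $\mathcal P$. The maximal mean squared error of any estimate over $\{S_+,S_-\}\times\mathcal P$ is then at least the Bayes risk
$$\theta^2\,\mathbf E\operatorname{Var}(D\mid y). \tag{3.2}$$

**Theorem 3.1.** *For every $n$ and $f\in\mathbf R^n$ there is a joint law of $(D,\xi)$ such that, given either value of $D$, $\xi$ is a martingale difference sequence with*
$$\mathbf E(\xi_k^2\mid D)=\sigma^2,\qquad |\xi_k|\le2|f_k|+2\sigma\sqrt{1+\tau^2},$$
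*and $\mathbf E\operatorname{Var}(D\mid y)=1/(1+\tau^2)$.*

**Proof.** By scaling and changing signs of coordinates, assume $\sigma=1$ and $f_k\ge0$. Put
$$V_k=1+\sum_{j\le k}f_j^2,\qquad a_k=\frac{f_k}{\sqrt{V_k}}\in[0,1),\qquad m_0=0.$$
We use a scheme of Pólya urn type. Given $D$ and the past, draw a sign $\varepsilon_k$ with mean $(1-a_k)m_{k-1}+a_kD$, and set
$$m_k=(1-a_k)m_{k-1}+a_k\varepsilon_k,\qquad y_k=f_km_{k-1}+\sqrt{V_k}\,(\varepsilon_k-m_{k-1}).$$
Then $|m_k|\le1$, so the construction is well defined. The variables $y_1,\dots,y_k$ and $\varepsilon_1,\dots,\varepsilon_k$ generate the same σ-field $\mathcal F_k$.

The noise is
$$\xi_k=\sqrt{V_k}\,(\varepsilon_k-m_{k-1})-f_k(D-m_{k-1}).$$
It satisfies the stated bound. Its mean given $D$ and $\mathcal F_{k-1}$ is $(\sqrt{V_k}a_k-f_k)(D-m_{k-1})=0$.

We show by induction that $m_k=\mathbf E(D\mid\mathcal F_k)$. Write $m=m_{k-1}$ and $a=a_k$. For $x=\pm1$, the induction hypothesis gives $\mathbf P(\varepsilon_k=x\mid\mathcal F_{k-1})=(1+xm)/2$ and
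$$\mathbf E\big(D\mathbf 1_{\{\varepsilon_k=x\}}\mid\mathcal F_{k-1}\big)=\frac{m+x\big((1-a)m^2+a\big)}2=\big((1-a)m+ax\big)\frac{1+xm}2 .$$
This proves the claim.

The conditional variance of $m_k$ is $a_k^2(1-m_{k-1}^2)$, and $1-a_k^2=V_{k-1}/V_k$. Therefore
$$\mathbf E(1-m_k^2)=1/V_k .$$
For $k=n$ this is the asserted Bayes risk.

Finally, $\xi_k$ is orthogonal to $D-m_{k-1}$, so
$$\mathbf E\xi_k^2=(V_k-f_k^2)\,\mathbf E(1-m_{k-1}^2)=1 .$$
The law of $(D,\xi)$ is invariant under a global change of sign. Hence the same equality holds given either value of $D$. □

**Theorem 3.2.** *Let $\mathcal P$ be one of the following families:*

1. *$\mathcal P_{\rm mart}(M)$ with $M>2\sqrt{1+2\beta/d}$;*
2. *$\mathcal P_{\rm vol}(M)$ with $M>\sqrt{1+2\beta/d}$;*
3. *$\mathcal P_3$.*

*Then $\liminf_{n}\inf_{\tilde S}\mathcal R_n(\tilde S,\mathcal P)\ge\kappa$.*

**Proof.** Assume $\sigma=1$ and take $S_\pm=\pm S_n^*$. Case 1 follows from Theorem 3.1, (3.2) and (2.3).

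*Case 2.* Fix $0<\delta<1$. Starting from $m_0=0$, define recursively
$$U_{k-1}=\delta+\mathbf E(1-m_{k-1}^2),\qquad \sigma_k^2=\frac{\delta+1-m_{k-1}^2}{U_{k-1}},$$
$$y_k=Df_k+\sigma_kZ_k,\qquad m_k=\mathbf E(D\mid y_1,\dots,y_k).$$
Then $\sigma_k^2\ge\delta/2$, and by symmetry $\mathbf E(\sigma_k^2\mid D)=1$.

Write $m=m_{k-1}$. Let $p_\pm$ be the densities of $\mathcal N(\pm f_k,\sigma_k^2)$, and put $\bar p=\frac{1+m}2p_++\frac{1-m}2p_-$. Bayes' formula gives
$$m_k-m=(1-m^2)\,\frac{p_+-p_-}{2\bar p}(y_k).$$
By convexity of $1/x$,
$$\int\frac{(p_+-p_-)^2}{\bar p}\le\max_\pm\int\frac{(p_+-p_-)^2}{p_\pm}=e^{4f_k^2/\sigma_k^2}-1 .$$
Since $\max_k|f_k|\to0$, we obtain, uniformly in $k$,
$$U_{k-1}-U_k=\mathbf E(m_k-m)^2\le(1+o(1))f_k^2\,\mathbf E\frac{(1-m^2)^2}{\sigma_k^2}\le(1+o(1))f_k^2U_{k-1}^2 .$$
Thus $1/U_k\le1/U_{k-1}+(1+o(1))f_k^2$. Summing gives
$$\frac1{U_k}\le\frac1{1+\delta}+\tau_*^2+o(1).$$
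Hence $\sigma_k^2\le1+(1+\delta)\tau_*^2+o(1)$, which is less than $M^2$ for small $\delta$ and large $n$. Also
$$\mathbf E\operatorname{Var}(D\mid y)=U_n-\delta\ge\frac1{1+\tau_*^2}-\delta-o(1).$$
Apply (3.2) and let $\delta\to0$.

*Case 3.* Fix $0<\tau<\tau_*$ and $0<a<1/(1+\tau^2)$. Multiply $S_n^*$ by $\tau/\tau_n$, which is less than one for large $n$. Then $f=\tau e$ with $|e|=1$ and $\max_k|e_k|\to0$.

Let $\phi$ be the standard normal density, let $p_0$ be a continuous even density with small compact support, and let $\eta>0$ be small. We seek a density
$$p=a\,p_0(\cdot+\tau)+\eta\phi+(1-a-\eta)p_1$$
whose first three moments are $0,1,0$. This prescribes three moments of $p_1$. As $\eta$ and the support of $p_0$ shrink, the prescribed variance tends to
$$\frac{1-a(1+\tau^2)}{(1-a)^2}>0.$$
Any mean, positive variance and third moment are realized by a two-point law. By slightly reducing its variance and convolving with a narrow even density, they are also realized by a continuous compactly supported density. Take this as $p_1$. Then $q=p/\phi$ satisfies the assumptions of Lemma 7.2.

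Let $X$ have density $q(e\cdot x)$ with respect to the standard Gaussian measure on $\mathbf R^n$. The laws of $f+X$ and $-f-X$ both dominate $a$ times the product of $p_0$ along $e$ and the Gaussian law on $e^\perp$.

Fix $\delta>0$. For large $n$, Lemma 7.2 provides $X'$ with law in $\mathcal P_3$, within total variation distance $\delta$ of $X$. Put $\xi=DX'$, and let $p_\pm$ now denote the densities of $y$ given $D=\pm1$. Then
$$\mathbf E\operatorname{Var}(D\mid y)=\int\frac{2p_+p_-}{p_++p_-}\ge\int\min(p_+,p_-)\ge a-2\delta .$$
Use (3.2) and (2.3), and let $\delta\to0$, $a\uparrow1/(1+\tau^2)$ and $\tau\uparrow\tau_*$. □

**Remark 3.1.** In each construction the two noise laws are mirror images. The bounds therefore hold even if the law of the noise is disclosed up to its sign.

## 4 Upper bound

Let $\mathcal G$ be any convex class of functions, and let the design be arbitrary. Suppose that
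$$\rho=\max_{S_+,S_-\in\mathcal G}\frac{\theta^2}{1+\tau^2} \tag{4.1}$$
is attained at a pair with $\theta>0$. With $S_0=(S_++S_-)/2$, define
$$T=S_0(z_0)+\sum_kw_k\big(y_k-S_0(x_k)\big),\qquad w=\frac{\theta f}{\sigma^2+|f|^2}, \tag{4.2}$$
and put
$$b=\frac\theta{1+\tau^2},\qquad s=\sigma|w|=b\tau .$$
Thus $\rho=b^2+s^2$.

**Theorem 4.1.** *Let $\mathcal P_{\rm mart}(4\sqrt{1+\tau^2})\subset\mathcal P\subset\mathcal P_0$. Then*
$$\inf_{\tilde S}\ \sup_{P\in\mathcal P}\ \sup_{S\in\mathcal G}\ \mathbf E_{S,P}\big(\tilde S-S(z_0)\big)^2=\rho ,$$
*and $T$ attains the infimum.*

**Proof.** The lower bound follows from Theorem 3.1 and (3.2).

The upper bound is the argument of Donoho (1994). For $S\in\mathcal G$, replace $S_+$ by $S_++t(S-S_+)$ in (4.1). The right derivative at $t=0$ is nonpositive, which means
$$S(z_0)-S_+(z_0)\le\sum_kw_k\big(S(x_k)-S_+(x_k)\big).$$
So the bias of $T$ at $S$ is at least its bias at $S_+$, namely $w\cdot f-\theta=-b$. Varying $S_-$ shows that the bias is at most $b$. On $\mathcal P_0$ the variance of $T$ is at most $s^2$. □

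**Theorem 4.2.** *Let $\mathcal P\subset\mathcal P_0$ contain one of the families of Theorem 3.2. Then, for all $\beta>0$ and $d\ge1$,*
$$\lim_{n\to\infty}\inf_{\tilde S}\mathcal R_n(\tilde S,\mathcal P)=\lim_{n\to\infty}\mathcal R_n(\hat S_n,\mathcal P)=\kappa .$$

**Proof.** Half-differences of elements of $\mathcal H$ lie in $\mathcal H$. Hence $\pm S_n^*$ is a maximizing pair in (4.1), and $w_k$ is proportional to $g_n(u_k)$. The bias of $T$ is bounded on constant functions, so $\sum_kw_k=1$ and $T=\hat S_n$. The preceding proof and (2.3) give
$$\mathcal R_n(\hat S_n,\mathcal P_0)\le\varphi_n^2\rho\to\kappa .$$
Theorem 3.2 gives the matching lower bound. □

**Remark 4.1.** In Theorems 4.1 and 5.1, $S(z_0)$ may be replaced by any linear functional, since only linearity is used.

## 5 Case of sub-Gaussian noise

We call a variable $\zeta$ $\nu$-sub-Gaussian if $\mathbf Ee^{u\zeta}\le e^{\nu^2u^2/2}$ for all real $u$. The family $\mathcal P_{\rm sub}$ contains the independent Gaussian noise, so the maximal risk of $T$ over it equals $\rho$.

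**Theorem 5.1.** *In the setting of (4.1), suppose that $S(z_0)$ is bounded on $\mathcal G$. Then $T$ is minimax among all estimates over $\mathcal G\times\mathcal P_{\rm sub}$ if and only if $s\le b$, that is, $\tau\le1$.*

**Proof.** *Sufficiency.* The case $\tau=0$ is immediate from (3.2). Let $0<\tau\le1$ and $a=\sqrt{3+\tau^2}$. Define $Y$ by
$$\mathbf P(Y=0)=\frac2{a^2},\qquad \mathbf P(Y=\pm a)=\frac{1+\tau^2\pm\tau a}{2a^2}. \tag{5.1}$$
These numbers are nonnegative because $(1+\tau^2)^2-\tau^2a^2=1-\tau^2$. By Lemma 7.3, $Y-\tau$ is 1-sub-Gaussian.

Put $e=f/|f|$. Let $Z^\perp$ be standard Gaussian on $e^\perp$, with $D,Y,Z^\perp$ independent, and set
$$\xi=\sigma\big(D(Y-\tau)e+Z^\perp\big).$$
Given $D$, its law belongs to $\mathcal P_{\rm sub}$. The observation is $y=\sigma(We+Z^\perp)$ with $W=DY$. By (5.1),
$$\mathbf E(D\mid y)=\frac{\tau W}{1+\tau^2},\qquad \mathbf EW^2=1+\tau^2 .$$
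Hence $\mathbf E\operatorname{Var}(D\mid y)=1/(1+\tau^2)$, and (3.2) equals $\rho$.

*Necessity.* Let $\tau>1$, and choose numbers $1/\tau\le B_0<c<1$. We claim that there is $p>0$, depending only on $c$, such that every 1-sub-Gaussian $\zeta$ satisfies
$$\mathbf E\zeta^2\le1-p\qquad\text{or}\qquad\mathbf P(\zeta>c)\ge p. \tag{5.2}$$
Otherwise, by tightness and uniform integrability, there would be a 1-sub-Gaussian $\zeta\le c$ with variance one. Expanding its moment generating function at zero gives $\mathbf E\zeta=\mathbf E\zeta^3=0$. Then
$$0\ge\mathbf E(\zeta-c)(\zeta+1/c)^2=1/c-c>0,$$
a contradiction.

Let $\delta$ be given by Lemma 7.4 for $B_0,c,p$. Suppose that an auxiliary estimate $\bar S$ satisfies, for all functions and noise laws,
$$\frac{\bar S-S(z_0)}s=V+\eta,\qquad |V|\le K,\qquad \eta\ \text{is $\delta$-sub-Gaussian}, \tag{5.3}$$
with $V$ nonrandom. In the present setting $\bar S=0$ will do. Take $\psi$ and $\gamma$ from Lemma 7.4, and define
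$$\tilde S=T-\varepsilon s\,\psi\big((T-\bar S)/s\big). \tag{5.4}$$
We have $(T-S(z_0))/s=B+\zeta$, where $|B|\le1/\tau$ and $\zeta=w\cdot\xi/s$ is 1-sub-Gaussian. Hence
$$\frac{\mathbf E(\tilde S-S(z_0))^2-\rho}{s^2}\le\mathbf E\zeta^2-1-2\varepsilon\,\mathbf E\big[(B+\zeta)\psi(B+\zeta-V-\eta)\big]+\varepsilon^2\|\psi\|_\infty^2. \tag{5.5}$$
In the first case of (5.2), the right side is at most
$$-p+2\varepsilon(B_0+1)\|\psi\|_\infty+\varepsilon^2\|\psi\|_\infty^2.$$
In the second case it is at most $-2\varepsilon\gamma+\varepsilon^2\|\psi\|_\infty^2$. For small $\varepsilon>0$ both bounds are negative, and they depend only on $B_0,c,K$ and $\varepsilon$. Thus $T$ is not minimax. □

**Theorem 5.2.** *We have $\mathcal R_n(\hat S_n,\mathcal P_{\rm sub})\to\kappa$. Moreover,*
$$\lim_{n\to\infty}\inf_{\tilde S}\mathcal R_n(\tilde S,\mathcal P_{\rm sub})=\kappa\quad\text{if }\beta\le d/2,$$
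$$\limsup_{n\to\infty}\inf_{\tilde S}\mathcal R_n(\tilde S,\mathcal P_{\rm sub})<\kappa\quad\text{if }\beta>d/2 .$$

**Proof.** The first assertion is $\varphi_n^2\rho\to\kappa$.

If $\beta\le d/2$, then $\tau_*\le1$. Apply the construction based on (5.1) to the pair $\pm\min(1,1/\tau_n)S_n^*$, and use (2.3).

If $\beta>d/2$, fix $1/\tau_*<B_0<c<1$. For $\bar S$ take the oversmoothed estimate $\sum_kv_ky_k$ of Lemma 7.1(i). Its bias is at most $CR^\beta/\varphi_n$. Since $\sigma/\sqrt N=1/\varphi_n$, we also have $\sigma|v|\le CR^{-d/2}/\varphi_n$.

By (2.3), $\varphi_ns$ has a positive finite limit. So (5.3) holds for a large fixed $R$ and all large $n$, with $K$ independent of $n$. By (5.5), the estimate (5.4) improves on $\rho$ by a fixed multiple of $s^2$. □

## 6 Case of independent noise

The same correction yields a version of the result of Sacks and Strawderman (1982) that is uniform in the noise law.

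**Theorem 6.1.** *For all $\beta$ and $d$,*
$$\limsup_{n\to\infty}\inf_{\tilde S}\mathcal R_n(\tilde S,\mathcal P_{\rm iid})<\kappa=\lim_{n\to\infty}\mathcal R_n(\hat S_n,\mathcal P_{\rm iid}).$$

**Proof.** The equality holds because the covariance is $\sigma^2I$. Apply Lemma 7.4 with $c>B_0>1/\tau_*$ and $p=\mathbf P(Z>c)$, where $Z\sim\mathcal N(0,1)$. Choose $\bar S$ as in the last proof, with $\sigma|v|\le\delta s$, and use (5.4).

The coefficients of $\zeta$ and $\eta$ tend to zero uniformly. Take any sequence of functions and noise laws. By Lyapunov's theorem, along a subsequence $B$ and $V$ converge and $(\zeta,\eta)$ tends to a centred Gaussian pair with variances $1$ and at most $\delta^2$. The function $\psi$ is bounded and continuous, and $\mathbf E\zeta^2=1$. So the expectation containing $\psi$ in (5.5) converges to a limit at least $\gamma$.

Consequently this expectation is at least $\gamma/2$ for large $n$, uniformly in the function and the noise law. It remains to take $\varepsilon$ small. □

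Now let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For compactly supported $g\ne0$ with $|g|_\beta\le1$, put
$$S_{n,t}(x)=tLh^\beta g((x-z_0)/h),\qquad |t|\le1 .$$

**Definition.** A sequence $\tilde S_n$ is *regular* if, for each such $g$, every subsequence has a further subsequence with the following property. For all $|t|\le1$, the law of $\varphi_n\tilde S_n$ under $S_{n,t}$ converges to a law $\mu_t$, and the $\mu_t$ are either all normal or all translates of one law.

The asymptotic bias may depend on $t$ arbitrarily, and so may the variance in the normal case. Put
$$\Psi(a,b)=\mathbf E|aZ+b|,\qquad \kappa_1=\min_{t>0}\Psi\big(rAt^{r-1},(1-r)At^r\big).$$
This is the affine minimax constant for absolute loss; compare Donoho (1994). Low (1995) proved a related optimality of linear estimates under separate constraints on bias and variance.

**Theorem 6.2.** *Every regular sequence satisfies*
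$$\liminf_{n\to\infty}\ \sup_{S\in\mathcal H}\ \varphi_n\mathbf E_S|\tilde S_n-S(z_0)|\ge\kappa_1 ,$$
*and a regular kernel estimate attains this bound.*

**Proof.** We adapt Bickel's characteristic function proof of the theorem of Hájek (1970). The additional step is to show that the bias must be affine in $t$.

Fix $g$ and put $\tau=\|g\|_2$. Start from a subsequence realizing the lower limit. Along a further subsequence, $\varphi_n\tilde S_n$ and the standardized score converge jointly under $t=0$ to $(X,Z)$, with $Z\sim\mathcal N(0,1)$. By Le Cam's third lemma, $\mu_t$ has characteristic function $\Phi(\cdot,t\tau)$, where
$$\Phi(u,z)=\mathbf Ee^{iuX+zZ-z^2/2}.$$
For real $u$, this function is entire in $z$ and $|\Phi(u,z)|\le e^{(\operatorname{Im}z)^2/2}$.

Suppose first that all $\mu_t$ are normal. Then $X$ is normal, so $\Phi$ is entire on $\mathbf C^2$ and $\log|\Phi|\le C(1+|u|^2+|z|^2)$. The mean $m(z)$ and variance $v(z)$ extend to entire functions, and analytic continuation gives
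$$\Phi(u,z)=\exp\big(ium(z)-u^2v(z)/2\big).$$
By the Borel–Carathéodory inequality, the exponent is a polynomial of total degree at most two. Thus $v$ is constant, and the $\mu_t$ are translates.

In both cases, therefore,
$$\Phi(u,z)=e^{ium(z)}\Phi(u,0),\qquad u\in\mathbf R,\quad -\tau\le z\le\tau,$$
where the shift $m$ is real, continuous and normalized by $m(0)=0$. Choose $u_0>0$ such that $\Phi(u,0)\ne0$ for $|u|\le u_0$, and put $F_u=\Phi(u,\cdot)/\Phi(u,0)$. For every integer $j\ge1$, the identity $F_{u_0}=(F_{u_0/j})^j$ holds on $[-\tau,\tau]$, hence on $\mathbf C$. So $F_{u_0}$ has no zeros.

Its entire logarithm has real part at most $C+(\operatorname{Im}z)^2/2$, so it is a polynomial of degree at most two. Hence $m(z)=az+cz^2$ with $a,c$ real. Boundedness of $F_{u_0}$ on the line $\operatorname{Im}z=1$ forces $c=0$.

It follows that $\Phi(u,z)=e^{iuaz}\Phi(u,0)$ for all complex $z$. Taking $z=i(v-ua)$ with $v$ real gives
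$$\mathbf Ee^{iu(X-aZ)+ivZ}=e^{-v^2/2}\,e^{u^2a^2/2}\Phi(u,0).$$
Thus $X=aZ+X'$ with $X'$ independent of $Z$.

Under $t=\pm1$, the normalized error converges in law to $aZ+X'\pm(a\tau-g(0))$. Average over the sign. Adding an independent variable to a symmetric one cannot decrease its mean absolute value. So the lower limit of the risk is at least
$$\min_a\Psi\big(a,\ g(0)-a\|g\|_2\big). \tag{6.1}$$

Let $t_1$ attain the minimum defining $\kappa_1$. The function minimized there is $\Psi(\omega',\omega-t\omega')$, and $\omega''\ne0$. Hence $\partial_a\Psi=t_1\partial_b\Psi$ at that point. Therefore $a=\omega'(t_1)$ minimizes the convex function $a\mapsto\Psi(a,\omega(t_1)-at_1)$, with value $\kappa_1$. By the cutoff argument in Lemma 7.1, we may let $(g(0),\|g\|_2)\to(\omega(t_1),t_1)$ in (6.1). This proves the lower bound.

For attainment, construct (2.4) with $\sigma t_1/\tau_*$ in place of $\sigma$. By (2.3) and (4.2), its maximal bias and its standard deviation, multiplied by $\varphi_n$, tend to $(1-r)At_1^r$ and $rAt_1^{r-1}$. The estimate is Gaussian with a normalized mean that is bounded and linear in $t$, so it is regular. □

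## 7 Appendix

**Lemma 7.1.** *(i) For each $R\ge1$ and all large $n$ there are weights $v_k$, vanishing for $|u_k|>R$, such that*
$$|v_k|\le\frac C{NR^d},\qquad |v|^2\le\frac C{NR^d},\qquad \Big|\sum_kv_kg(u_k)-g(0)\Big|\le CR^\beta$$
*whenever $|g|_\beta\le1$. Here $C$ depends only on $\beta$ and $d$.*

*(ii) For large $n$ the maximizer $g_n$ exists. It converges locally uniformly to the unique maximizer in (2.2) that is positive at zero, and (2.3) holds.*

**Proof.** (i) Take the weights giving the intercept of the least squares polynomial of degree $\ell$ on $|u_k|\le R$. In the variable $u/R$, the normalized Gram matrix tends to that of the unit ball, which is nonsingular. This gives the first two bounds. The weights reproduce polynomials of degree $\ell$, so Taylor's formula gives the third.

(ii) Let $|g|_\beta\le1$ and $g\in L_2$. Comparing $g$ with its Taylor polynomial on unit balls bounds all its derivatives of order at most $\ell$ by $C(1+\|g\|_2)$. In particular $0<\kappa<\infty$.

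Let $0\le\chi\le1$ be smooth, compactly supported and equal to one near zero. Leibniz's rule gives $|\chi(\cdot/R)g|_\beta\le1+O(R^{-\alpha})$. So $g(0)$ and $\|g\|_2$ can be approximated by those of compactly supported admissible functions. For these the Riemann sums converge, and hence
$$\liminf_n\sup_g J_n(g)\ge\kappa .$$

By (i), $|g(0)|\le CR^\beta+CR^{-d/2}\|g\|_{(n)}$. Fixing a large $R$, we see that $J_n(g)\ge\kappa/2$ implies $\|g\|_{(n)}\le C'$, with $C'$ independent of $n$. The Taylor coefficients of $g$ at zero are then bounded too, by the Gram matrix argument. By the Arzelà–Ascoli theorem, such functions lie in one compact set for locally uniform convergence of derivatives up to order $\ell$. Thus $g_n$ exists.

Along any subsequence, extract $g_n\to g$ and $\tau_n\to t$. Riemann sums on balls give $\|g\|_2\le t$, so
$$\kappa\le\lim J_n(g_n)=\frac{g(0)^2}{1+t^2}\le\frac{g(0)^2}{1+\|g\|_2^2}\le\kappa .$$
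Therefore $g$ is a maximizer and $t=\|g\|_2=\tau_*$. It is unique, because the average of two distinct maximizers positive at zero would have the same value there and a smaller norm.

Convergence of the norms shows that the part of $\|g_n\|_{(n)}^2$ outside a large ball is asymptotically small. Inside the ball, $g_n$ is bounded. Hence $\max_kg_n(u_k)^2/N\to0$, which completes (2.3). □

The next proof uses the duality and hypercontractivity argument of O'Donnell and Zhao (2018).

**Lemma 7.2.** *Let $q\ge\eta>0$ be continuous and constant outside a compact set. Suppose that $q\phi$ is a density with first three moments $0,1,0$. Let $e\in\mathbf R^n$ be unit vectors with $\max_k|e_k|\to0$. Then for each $\delta>0$ and all large $n$, the law with density $q(e\cdot x)$ with respect to the standard Gaussian measure is within total variation distance $\delta$ of a law in $\mathcal P_3$ with $\sigma=1$.*

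**Proof.** Let the $Z_k$ be i.i.d. standard normal. Divide $\mathbf R$ into $2^j$ intervals of equal Gaussian measure. Let $\chi(Z_k)$ be the conditional mean of $Z_k$ given its interval, rescaled to variance one, and put $W=\sum_ke_k\chi(Z_k)$. Then
$$\mathbf E(W-e\cdot Z)^2=\mathbf E(\chi(Z_1)-Z_1)^2.$$
Since $q$ is bounded and uniformly continuous, we can fix $j$ so that $\mathbf E|q(W)-q(e\cdot Z)|\le\delta$ for all $n$.

Let $\mathcal V$ be the span of the functions that depend on at most three interval labels. Let $\epsilon_n$ be the $L_2$ norm of the projection of $q(W)-1$ on $\mathcal V$. We show that $\epsilon_n\to0$.

Put $a_k=e_k\chi(Z_k)$. As formal power series,
$$\prod_k(1+ta_k)=\exp\Big(tW-\frac{t^2}2\sum_k a_k^2+\frac{t^3}3\sum_k a_k^3-\cdots\Big).$$
All moments of $W$ are bounded. In every $L_p$ with $p<\infty$, $\sum a_k^2\to1$ and the higher power sums tend to zero. So the Hermite polynomial $H_i(W)$ differs by $o(1)$ in $L_2$ from the sum of the products $a_{k_1}\cdots a_{k_i}$ over distinct indices. For $i\ge4$ that sum is orthogonal to $\mathcal V$.

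The Hermite expansion of $q-1$ begins at degree four. For any partial sum $P$ of this expansion, the central limit theorem and the moment bounds give
$$\limsup_n\epsilon_n^2\le\int(q-1-P)^2\phi .$$
The right side can be made arbitrarily small, so $\epsilon_n\to0$.

Code each label by $j$ fair signs. Every $v\in\mathcal V$ is then a polynomial of degree at most $3j$ in independent signs. Bonami's inequality states that $\|v\|_4\le3^{m/2}\|v\|_2$ for such polynomials of degree $m$ (O'Donnell, 2014, Chapter 9). With Hölder's inequality this gives $\|v\|_2\le27^j\|v\|_1$. Hence
$$|\mathbf E(q(W)-1)v|\le27^j\epsilon_n\|v\|_1,\qquad v\in\mathcal V.$$
By the Hahn–Banach theorem there is a function $c_n$ of the labels such that $\|c_n\|_\infty\le27^j\epsilon_n$ and
$$\mathbf E(q(W)-c_n)v=\mathbf Ev,\qquad v\in\mathcal V .$$
For large $n$, $q(W)-c_n$ is a positive density. It depends only on the labels and leaves any three labels independent and uniform. Therefore it leaves any three coordinates independent and standard normal. The total variation distance is at most $(\delta+27^j\epsilon_n)/2\le\delta$. □

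**Lemma 7.3.** *For $0<\tau\le1$ and $Y$ defined by (5.1), $\mathbf Ee^{uY}\le e^{\tau u+u^2/2}$ for all real $u$.*

**Proof.** The function $F(u)=\mathbf Ee^{uY}$ satisfies
$$F''=(3+\tau^2)F-2,\qquad F(0)=1,\qquad F'(0)=\tau .$$
Put $z=\tau u+u^2/2$ and $G=e^{-z}F>0$. Since $(z')^2=\tau^2+2z$, the equation becomes
$$(e^{2z}G')'=2e^z\big[(1-z)e^zG-1\big]. \tag{7.1}$$
We have $G(0)=1$ and $G'(0)=G''(0)=0$. The bracket in (7.1) therefore equals $-\tau^2u^2/2+O(u^3)$. It follows that $G<1$ on a punctured neighbourhood of zero.

Wherever $G\le1$, the bracket is nonpositive, because $(1-z)e^z\le1$. So $e^{2z}G'$ is nonincreasing on the largest interval around zero on which $G\le1$. On that interval $G$ increases to the left of zero and decreases to the right. It cannot return to the value one, so the interval is all of $\mathbf R$. □

**Lemma 7.4.** *Let $0<B_0<c$ and $p>0$. There is $\delta>0$ with the following property. For every $K$ there are a bounded continuous function $\psi$ and a number $\gamma>0$ such that*
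$$\mathbf E\big[(B+\zeta)\,\psi(B+\zeta-V-\eta)\big]\ge\gamma$$
*whenever $|B|\le B_0$, $|V|\le K$, $\zeta$ is 1-sub-Gaussian with $\mathbf P(\zeta>c)\ge p$, and $\eta$ is $\delta$-sub-Gaussian. The joint law of $\zeta$ and $\eta$ is arbitrary.*

**Proof.** Put $X=B+\zeta$. Since $xe^{\lambda x}\ge-1/\lambda$, we can fix $\lambda$ so large that
$$\mathbf EXe^{\lambda X}\ge p(c-B_0)e^{\lambda(c-B_0)}-1/\lambda\ge2 .$$
The $L_2$ norm of $Xe^{\lambda X}$ is bounded uniformly, and
$$\mathbf E(e^{-\lambda\eta}-1)^2\le e^{2\lambda^2\delta^2}-1.$$
By the Cauchy–Schwarz inequality, $\mathbf EXe^{\lambda(X-\eta)}\ge1$ for a small $\delta$ that does not depend on $K$. Hence
$$\mathbf EXe^{\lambda(X-V-\eta)}\ge e^{-\lambda K}.$$
Take $\psi(x)=e^{\lambda\min(x,M)}$. Each exponential moment of $X$ and $\eta$ is uniformly bounded, so the truncation error tends to zero uniformly as $M\to\infty$. For large $M$ the assertion holds with $\gamma=e^{-\lambda K}/2$. □
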